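\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\algnotext{EndIf}
\algnotext{EndWhile}

\title{\bf Envy-Free House Allocation by a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $n$ agents rank $m\geq n$ houses, possibly with ties, and that every agent must receive exactly one house. Gan, Suksompong, and Voudouris showed that in polynomial time one can find an envy-free assignment or conclude that there is none. We give a simpler proof of this theorem. Our algorithm repeatedly computes a maximum matching between the agents and their favorite remaining houses, and discards the favorites of an unmatched agent. Its correctness follows from a single exchange between two matchings.
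\end{abstract}

\section{Introduction}

An instance of the \emph{house allocation problem} consists of a set $N$ of $n\geq 1$ agents and a set $M$ of $m\geq n$ houses. Every agent ranks all of the houses, and her ranking may contain ties. An \emph{assignment} is an injective map $A\colon N\to M$, and we say that it \emph{uses} the houses in $A(N)$. It is \emph{envy-free} if every agent $i$ weakly prefers $A(i)$ to every house in $A(N)$. Since an unused house causes no envy, the difficulty lies in choosing which houses to leave empty.

The main theorem of \citet{GanSuVo19} is that the existence of an envy-free assignment can be decided, and one such assignment found, in polynomial time.\footnote{Their paper also contains a separate result on random preferences, which we do not revisit.} Their algorithm joins each agent to her favorites among the remaining houses. As long as the agents cannot all be matched in this graph, it finds a minimal set of agents violating Hall's condition and discards the neighbors of that set. The proof has three parts: a violator is constructed from alternating paths, it is shown to be minimal, and a counting argument deduces from minimality that its neighbors are safe to discard.

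In this note, we replace all three parts by one observation. If a maximum matching misses an agent, then no envy-free assignment can use any of her favorites, since part of such an assignment could be pasted into the matching to enlarge it. The resulting proof involves no Hall violators, alternating paths, or decompositions. Its only outside ingredient, which the original proof also needs, is that a maximum matching of a bipartite graph can be computed in polynomial time \citep{HopcroftKa73}. We also show that the same observation, together with Hall's theorem, proves the correctness of the original algorithm.

We keep the outer loop of \citet{GanSuVo19} and their invariant that a discarded house is used by no envy-free assignment. Later algorithms for related problems have retained the minimal Hall violators as well \citep{AzizIlLi23,DaiChWu24,HosseiniKuRo24}, while \citet{Kamiyama24} recovered the theorem from a more general algorithm for a variant of strongly stable matching. The work closest to our observation is the structure theorem of \citet{AignerHorevSe22} for envy-free matchings in bipartite graphs. The observation can be deduced from that theorem, as we explain at the end of Section~\ref{sec:results}. Pasting one matching into another is also a standard device, familiar from crown reductions \citep{ChorFeJu04}. Our contribution is to show that this device alone proves the house allocation theorem; we have not seen this proof elsewhere.

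\section{Our Results}
\label{sec:results}

Let $M'\subseteq M$ be nonempty. A house in $M'$ is a \emph{favorite} of an agent (in $M'$) if she weakly prefers it to every house in $M'$. Every agent has at least one favorite. For $Z\subseteq N$, let $G(Z,M')$ be the bipartite graph that joins each agent in $Z$ to her favorites in $M'$. A matching is \emph{maximum} if it has the largest possible number of edges.

We begin with the exchange. Our algorithm needs only the case $Z=N$, but the proof is the same for every $Z$.

\begin{lemma}
\label{lem:exchange}
Let $B$ be a maximum matching of $G(Z,M')$, and let $z\in Z$ be unmatched in $B$. If $A$ is an envy-free assignment with $A(N)\subseteq M'$, then $A$ uses no favorite of $z$ in $M'$.
\end{lemma}

\begin{proof}
Let $X$ be the set of agents in $Z$ who have a favorite in $A(N)$, and suppose that $z\in X$. Give every agent in $X$ her house in $A$, and let every agent in $Z\setminus X$ keep her house in $B$, if she has one.

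An agent in $X$ receives a favorite, because by envy-freeness her house is at least as good as the favorite that she has in $A(N)$. No house is given twice, because the agents in $X$ receive houses in $A(N)$, whereas the others keep favorites of theirs, which lie outside $A(N)$ by the definition of $X$. We have thus built a matching of $G(Z,M')$ that covers $z$ as well as every agent covered by $B$. This is impossible, since $B$ is maximum.
\end{proof}

The lemma tells us which houses to discard, and leads directly to Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Discarding the Favorites of an Unmatched Agent}
\label{alg:main}
\begin{algorithmic}[1]
\State $M'\gets M$
\While{$|M'|\geq n$}
  \State Compute a maximum matching $B$ of $G(N,M')$.
  \If{$B$ covers every agent} \Return $B$
  \EndIf
  \State Pick an agent unmatched in $B$ and remove her favorites from $M'$. \label{line:remove}
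\EndWhile
\State \Return ``no envy-free assignment''
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For any $n$ agents with rankings over $m\geq n$ houses, ties allowed, Algorithm~\ref{alg:main} runs in polynomial time. It returns an envy-free assignment if one exists, and otherwise reports that there is none.
\end{theorem}

\begin{proof}
Every round that does not return removes a house. Hence there are at most $m-n+1$ rounds, each taking polynomial time. A returned assignment is envy-free, since it gives every agent a favorite in $M'$ and uses only houses in $M'$.

Now suppose that an envy-free assignment $A$ exists. The inclusion $A(N)\subseteq M'$ holds at the start, and by Lemma~\ref{lem:exchange} with $Z=N$, line~\ref{line:remove} preserves it. So $|M'|\geq n$ throughout, and the algorithm can stop only by returning an assignment.
\end{proof}

This completes the proof of the main theorem. The following two examples show how the algorithm runs and why the matching has to be maximum.
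\begin{itemize}
\item Let three agents have the rankings $1\sim 2\succ 3\succ 4\succ 5$, \ $2\succ 3\sim 4\succ 1\succ 5$, and $1\succ 2\succ 5\succ 3\succ 4$. In the first round, one maximum matching gives houses~1 and~2 to the first two agents. It misses the third agent, so her favorite, house~1, is removed. In the second round, house~2 is the only favorite of every agent, and it is removed too. In the third round, the agents are matched to houses 3, 4, and 5, respectively, and this assignment is returned.

\item Let two agents have the rankings $1\sim 2$ and $1\succ 2$. The matching that gives house~1 to the first agent is maximal under inclusion and misses the second agent. Yet house~1, her favorite, is used by the envy-free assignment that gives it to her.
\end{itemize}

Note that the output gives every agent a favorite in a set $M'$ that contains the houses of all envy-free assignments. Every agent therefore weakly prefers it to any other envy-free assignment. In particular, it is Pareto optimal among envy-free assignments, a guarantee that \citet{GanSuVo19} observed for their algorithm.

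Next, we show that Lemma~\ref{lem:exchange} also covers that algorithm. In the graph $G(N,M')$, call a set of agents \emph{matchable} if some matching covers it, and a \emph{Hall violator} if it has fewer neighbors than members. The algorithm of \citet{GanSuVo19} is Algorithm~\ref{alg:main} with line~\ref{line:remove} replaced by the following step: find an inclusion-minimal Hall violator $Z$, and remove the favorites of all agents in $Z$ from $M'$.

\begin{corollary}
\label{cor:original}
Theorem~\ref{thm:main} also holds for the algorithm of \citet{GanSuVo19}.
\end{corollary}

\begin{proof}
By the theorem of \citet{Hall35}, a set of agents is matchable if and only if it contains no Hall violator. The minimal Hall violators are therefore exactly the minimal unmatchable sets. To find one in polynomial time, start from the unmatchable set $N$ and go through the agents once, dropping an agent whenever the set remains unmatchable without her. The final set is minimal because subsets of matchable sets are matchable.

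Let $Z$ be any minimal unmatchable set. It is nonempty, so the step removes a house. For each $z\in Z$, some matching of $G(Z,M')$ covers $Z\setminus\{z\}$. As $Z$ is unmatchable, this matching is maximum and misses $z$. Thus Lemma~\ref{lem:exchange} applies to every $z\in Z$, and the proof of Theorem~\ref{thm:main} goes through unchanged.
\end{proof}

Finally, we compare Lemma~\ref{lem:exchange} with the work of \citet{AignerHorevSe22}. They call a matching in a bipartite graph envy-free if no unmatched agent is adjacent to a matched house. Their Theorem~1.3 splits the graph into two parts, one of which consists of the vertices reached by alternating paths from the agents missed by a maximum matching, and shows that every envy-free matching avoids this part. The edges that an envy-free assignment with houses in $M'$ shares with $G(Z,M')$ form an envy-free matching in their sense, so their theorem implies our lemma. Their proof arranges the reached vertices in layers, shows by an augmenting-path argument that all reached houses are matched, and then applies a counting argument starting from the first layer that contains a used house. For house allocation, none of this structure has to be computed or analyzed. It suffices to discard the favorites of one unmatched agent and start again, and for that the exchange is enough.

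\end{document}
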